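# Booking Appointments Online in the Presence of Poisson Walk-ins: An Asymptotically Tight Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinic must give each caller an appointment before it knows who will call next. We study this problem for one provider with walk-ins, arbitrary slot preferences, and patient- and time-dependent no-shows. Requests are independent with known distributions, and the cost rates of waiting, idling and overtime are fixed and positive. Suppose that each service takes one slot, and that the walk-ins of each of the $T$ slots contain an independent Poisson component of rate $\lambda$, where $1/T\le\lambda\le1$. We give a booking policy whose cost is within a factor $O(1/\lambda)$ of that of a scheduler who sees all requests in advance, for every session length. As $\lambda\to0$, the factor is $(1+o(1))/(C_W\lambda)$, where $C_W\le1$ is the relative waiting cost of a walk-in, and no online policy has a smaller leading constant. Without walk-ins no finite factor exists, and even the offline problem is NP-hard to approximate within any constant. If service times are instead i.i.d. with mean one slot and finite positive variance, the same policy achieves a constant factor, depending on their distribution, with or without walk-ins.

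*Key words:* service operations management, appointment scheduling, walk-ins, prophet inequalities, time-varying queues

## 1. Introduction

An outpatient clinic fills its appointment book one call at a time. Callers differ in when they can come and in how likely they are to attend at each hour. On the day of service, the booked patients share the provider with walk-ins. A single booking can therefore delay every later patient in the session.

Wang, Liu and Wan (2020) bring walk-ins, individual no-show behavior and preferences into one model, which they solve as a stochastic integer program. Their model takes the list of patients as given. A clinic does not have that list when it books, so it needs to know whether any booking rule can come close to the schedule it would choose in hindsight. The difficulty is that waiting is very sensitive to load. Poorly placed idle slots can turn a total wait of order $T$ into one of order $T^{3/2}$, and patient availability restricts where they can go.

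In this paper, we answer this question for independent requests with known distributions and fixed positive cost rates. Our benchmark is a clairvoyant scheduler, who sees all requests but not the no-shows or walk-ins. A bound on the ratio of online cost to clairvoyant cost is called a competitive ratio, or a prophet inequality.

Our contributions are the following.

1. **A policy with a constant ratio.** Suppose that services take one slot and that walk-ins contain a Poisson component of rate $\lambda\in[1/T,1]$ in every slot. One convex program yields a policy with ratio $O(1/\lambda)$. The ratio does not depend on the session length, the preferences or the no-show probabilities (Theorem 2).
2. **A matching lower bound.** In this setting, the best possible ratio is at least $1/\lambda$ for each $\lambda<1$. As $\lambda\to0$, it equals $(1+o(1))/(C_W\lambda)$, and our policy attains this value (Theorems 2 and 3). Without walk-ins, no constant ratio is possible online, nor offline in polynomial time unless P = NP (Proposition 2).
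3. **Two questions left by Wang, Liu and Wan.** In the setting of item 1, the linear relaxation of their model, with the full cost as its objective, has integrality gap $O(1/\lambda)$ (Corollary 1). For i.i.d. service times with mean one slot and finite positive variance, our policy has a constant ratio that depends only on the service distribution and the cost rates (Theorem 4).

With constant service times, then, walk-ins are what make a guarantee possible. They force even the clairvoyant scheduler either to keep slack or to accept long queues, and in both cases the errors of online booking cost only a bounded factor more. Theorem 1 makes this precise through upper and lower bounds on total waiting that hold for every arrival profile.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 gives the queueing bounds, and Section 5 presents the policy and its limits. Section 6 contains the extensions, and Section 7 concludes. All proofs are in the Appendix.

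## 2. Literature Review

Our work connects three streams of research. The first concerns offline scheduling on a grid of slots. With homogeneous patients the cost is multimodular (Kaandorp and Koole 2007), and Zacharias and Yunes (2020) extend this property to general service times and walk-ins. It fails with heterogeneous no-shows (Zeng et al. 2010). Individualized models are solved by integer programming (Wang, Liu and Wan 2020, Khalilpourazari and Hashemi Doulabi 2026). Guarantees are known in other settings, such as large homogeneous populations (Armony et al. 2019) and sequencing by variance (de Kemp et al. 2021). These settings have no availability constraints.

The second stream concerns sequential booking. Muthuraman and Lawley (2008), Zeng et al. (2010) and Zacharias and Pinedo (2014) account for in-clinic congestion and propose heuristics. Alaei et al. (2012) and Wang, Truong and Bank (2018) prove competitive ratios for allocating requests to separate capacitated resources, with no queue passing from one resource to the next. We borrow their device of sampling decisions from a relaxation solved in advance. To our knowledge, no constant ratio was known for booking with slot preferences and in-clinic waiting costs.

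The third stream concerns time-varying queues. Rolski (1981) bounds mean delay from below by averaging over time shifts. Rolski (1986) bounds it from above by a rearrangement inequality. We use both ideas. Combining fluid dynamics with steady-state formulas goes back to Agnew (1976), and Whitt and You (2019) develop a more recent approximation. Our new ingredient is the reverse inequality in Theorem 1(b) and (c), which holds uniformly over arrival profiles and horizons. We also use Hajek's (1985) rounding of cumulative counts, and we compare randomized rounding with Poisson input in the spirit of Makarychev and Sviridenko (2018).

## 3. Basic Model

A session has $T$ slots. Before it starts, requests $i=1,\dots,N_S$ are received in order. Request $i$ has a type $\theta$ drawn from a known distribution $\pi_i$ with finite support, independently of the other requests.

The clinic observes the type and irrevocably chooses an option $t\in\{0,1,\dots,T\}$, where $0$ means that the request is declined. Option $t$ has a preference cost $f_t(\theta)\in[0,\infty]$. An infinite cost forbids the option, and each type has at least one allowed option. A patient booked in slot $t$ shows up with probability $p_t(\theta)$, independently of everything else. A type that allows only option $0$, at no cost, represents a call that does not occur.

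The number of walk-ins in slot $t$ is
$$\beta_t=\mathrm{Poi}(\lambda_t)+\xi_t .$$
The Poisson variables, the vector $\xi\in\mathbb Z_+^T$ and the requests are mutually independent. The coordinates of $\xi$ have finite second moments and may be correlated in any way.

Patients arrive at the beginning of their slots. Until Section 6.2, each service takes one slot. The provider works whenever someone is present and serves scheduled patients first.

For $A\in\mathbb R_+^T$, put $A_t=0$ for $t>T$, $y_0=0$ and $y_t=(y_{t-1}+A_t-1)^+$. Define
$$\mathrm{wait}(A)=\sum_{t\ge1}y_t,\qquad \mathrm{over}(A)=y_T,$$
$$\mathrm{idle}(A)=T-\sum_tA_t+y_T=\max_{0\le t\le T}\Big(t-\sum_{s\le t}A_s\Big).$$
These functions are convex, and $\mathrm{over}(A)^2\le2\,\mathrm{wait}(A)$.

Let $\Gamma_T,\Gamma_O,\Gamma_I$ be their expectations when $A$ counts all arrivals. Let $\Gamma_S$ be the expectation of $\mathrm{wait}(A)$ when $A$ counts only scheduled arrivals, and let $\Gamma_W=\Gamma_T-\Gamma_S$. With $\Gamma_F$ the expected preference cost, the total cost is
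$$\Gamma_F+\Gamma_S+C_W\Gamma_W+C_I\Gamma_I+C_O\Gamma_O. \tag{1}$$
The rates $0<C_W\le1$ and $C_I,C_O>0$ are fixed throughout. We write $C_D=C_I+C_O$ and $\kappa=C_D/\min\{C_I,C_O\}$.

Let OPT be the minimum of (1) when all types are observed before any booking. A policy is *$R$-competitive* if its cost is at most $R\cdot\mathrm{OPT}$. Deterministic types give the model of Wang, Liu and Wan with individual no-shows and preferences (Sections 7.2 and 7.3 of their working paper). We keep the whole idle cost in (1).

**Definition 1.** For $0<\lambda\le1$, the class $\mathcal I(\lambda)$ consists of the instances with unit service times, $\lambda_t\ge\lambda$ for every $t$, and $\lambda T\ge1$.

**Remark 1.** Wang, Liu and Wan find that walk-in counts can be zero-inflated Poisson. Such a count, if not identically zero, has a Poisson component. Indeed, its generating function $\alpha+(1-\alpha)e^{\nu(s-1)}$, multiplied by $e^{-\lambda(s-1)}$, has nonnegative coefficients for small $\lambda>0$.

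## 4. A Convex Estimate of Total Waiting

With Poisson arrivals at a constant rate $u<1$, the stationary mean of $y_t$ is
$$\varphi(u)=\frac{u^2}{2(1-u)}.$$
For a general profile $\mu\in\mathbb R_+^T$, imagine holding arrivals in a buffer of size $h_t$ and releasing them at rate $u_t$. Charging for both the buffer and the resulting congestion gives
$$U(\mu)=\min\Big\{\sum_{t=1}^T\big(h_t+\varphi(u_t)\big)+h_T^2\ :\ h_0=0,\ h_t\ge h_{t-1}+\mu_t-u_t,\ h_t\ge0,\ 0\le u_t<1\Big\}. \tag{2}$$
The function $U$ is convex. We write $\mathrm{Poi}(\mu)$ for a vector of independent Poisson variables with means $\mu_t$.

**Theorem 1.** *Let $\mu,a\in\mathbb R_+^T$ and $0<\lambda\le1$. Let $\zeta=\mathrm{Poi}(\lambda\mathbf 1)$ and $W=\mathbb E\,\mathrm{wait}(a+\zeta)$.*

*(a) $\mathbb E\,\mathrm{wait}(\mathrm{Poi}(\mu))\le U(\mu)$.*

*(b) $U(a+\lambda\mathbf 1)\le(2/\lambda+4)W+T/4$.*

*(c) For each $\varepsilon>0$ there is a constant $K_\varepsilon$, depending only on $\varepsilon$, such that*
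$$U(a+\lambda\mathbf 1)\le\frac{1+\varepsilon}{\lambda}W+K_\varepsilon(W+T).$$

Part (a) is essentially Rolski's upper bound with a buffer added. Parts (b) and (c) go the other way. Think of $a$ as a carefully arranged schedule of perfectly reliable patients. Replacing these patients by a Poisson stream with the same profile multiplies total waiting by at most about $1/\lambda$, up to the stated error terms.

To prove (b), we run two independent copies of the queue and use their expected maximum as the buffer. The maximum grows faster than either copy whenever the copies are tied, and this excess pays for the slack $1-u_t$. To prove (c), we cut the session into blocks according to expected idle time and spread that time evenly within each block.

## 5. Sequential Booking

### 5.1. Problem Reformulation

Let $z_{t,i}(\theta)$ be the probability that request $i$ receives option $t$ when its type is $\theta$. These variables are nonnegative, sum to one over $t$, and vanish on forbidden options. Define
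$$F(z)=\sum_{i,\theta,t}\pi_i(\theta)f_t(\theta)z_{t,i}(\theta),\qquad \mu_t(z)=\lambda_t+\xi_t+\sum_{i,\theta}\pi_i(\theta)p_t(\theta)z_{t,i}(\theta).$$
Consider the convex program
$$\min_z\ V(z)=F(z)+\mathbb E_\xi\big[U(\mu(z))+C_I\,\mathrm{idle}(\mu(z))+C_O\,\mathrm{over}(\mu(z))\big]. \tag{CP}$$
If $\xi=0$, or if $\xi$ is given by a list of scenarios, (CP) is a second-order cone program of polynomial size.

**Randomized Booking Policy (RB)**

1. Before the first call, find an optimal solution $z^*$ of (CP).
2. When request $i$ has type $\theta$, choose option $t$ with probability $z^*_{t,i}(\theta)$, independently of the past.

**Proposition 1.** *With unit service times, booking independently according to any feasible $z$ costs at most $V(z)+C_D\sqrt T$.*

**Remark 2.** The fluid estimate $\mathrm{wait}(\mu)$ cannot replace $U(\mu)$. Take Poisson walk-ins of rate $\lambda\in(0,1)$ and $T$ patients who always show up and for whom every option is free. The fluid program chooses $\mu_t=1$ for all $t$. Then $\mathbb Ey_t\ge\mathbb E(\mathrm{Poi}(\lambda t)-\lambda t)^+$, so the cost is at least of order $T^{3/2}$. Declining everyone costs $O(T)$.

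### 5.2. Performance of the Policy

Stars denote the performance measures of the clairvoyant scheduler.

**Theorem 2.** *Consider instances in $\mathcal I(\lambda)$.*

*(a) The cost of RB is at most*
$$\Gamma_F^*+C_I\Gamma_I^*+C_O\Gamma_O^*+\Big(\frac2\lambda+4\Big)\Gamma_T^*+\frac T4+C_D\sqrt T.$$

*(b) RB is $R$-competitive with*
$$R=\max\Big\{\frac1{C_W}\Big(\frac5{2\lambda}+4\Big),\ 1+\frac1{4C_I}+\frac{3\kappa}{\sqrt\lambda}\Big\}.$$

*(c) As $\lambda\to0$, RB is $(1+o(1))/(C_W\lambda)$-competitive, uniformly over $\mathcal I(\lambda)$.*

### 5.3. Limits of Any Policy

Let $R^*(\lambda)$ be the supremum over $\mathcal I(\lambda)$ of the optimal online cost divided by OPT. Online policies may be adaptive and randomized, and may use unlimited computation.

**Theorem 3.** *For every $0<\lambda<1$, we have $R^*(\lambda)\ge1/\lambda$. Moreover,*
$$\lim_{\lambda\to0}\ C_W\,\lambda\,R^*(\lambda)=1.$$
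*The lower bounds hold even with stationary Poisson walk-ins, no no-shows, and preference costs in $\{0,\infty\}$.*

RB never looks at the appointment book. By Theorem 3, looking at it cannot improve the worst-case ratio to leading order. In the hard instances, flexible patients call first. The clairvoyant scheduler uses them to cancel fluctuations in later, inflexible demand, which an online policy cannot do.

**Proposition 2.** *Suppose that service times are one slot and there are no walk-ins.*

*(a) No finite competitive ratio holds for all instances.*

*(b) Even with deterministic types, approximating OPT within any constant factor is NP-hard.*

## 6. Extension

### 6.1. The Linear Relaxation

Suppose that types are deterministic, and let $\gamma_{t,i}$ indicate that patient $i$ would show up in slot $t$. Wang, Liu and Wan write the scheduled arrivals as $\sum_i\gamma_{t,i}z_{t,i}$ with binary $z$. They note that the relaxation to fractional $z$ need not be exact, although rounding its solution works well in their experiments. Let $\mathrm{LP}(z)$ be the cost (1) evaluated at these fractional arrivals, with exact expectations.

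**Corollary 1.** *For an instance in $\mathcal I(\lambda)$ with deterministic types, independent randomized rounding of any feasible $z$ costs at most $R\cdot\mathrm{LP}(z)$, where $R$ is either ratio in Theorem 2. In particular, the integrality gap is at most $R$.*

### 6.2. Random Service Times

Wang, Liu and Wan treat exponential service times and leave general distributions open. Suppose now that service times are i.i.d. copies of $S\ge0$, independent of everything else and unknown to both schedulers. Services are not interrupted. The measures in (1) denote the actual expected waiting, idle and overtime durations.

**Theorem 4.** *Suppose that $\mathbb ES=1$ and $0<\operatorname{Var}S<\infty$. Then RB is $R$-competitive for a constant $R$ that depends only on the distribution of $S$ and the cost rates. No lower bound on the walk-in rates is needed.*

The program (CP) is unchanged. In the proof, variation in service times plays the role that walk-ins played before.

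## 7. Conclusion

For independent requests with known distributions, one convex program gives a constant-factor booking policy when every slot has Poisson walk-ins, or when service times are random with mean one slot and finite variance. For unit service times, we have determined the best ratio to leading order as the walk-in rate tends to zero.

Several questions remain. We have not determined $R^*(\lambda)$ for fixed $\lambda$, where our bounds differ by a factor that depends on the cost rates. We have not optimized the constant in Theorem 4. Our guarantees concern the worst case, and we have not tested RB on clinic data, where adaptive policies may do considerably better.

## Appendix

## A. Summary of Notations

| Notation | Meaning |
|---|---|
| $T$, $N_S$ | Numbers of slots and of requests |
| $\pi_i$, $f_t$, $p_t$ | Type distribution, preference cost, show-up probability |
| $\lambda_t$, $\lambda$ | Poisson walk-in rate in slot $t$, and a lower bound on these rates |
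| $\zeta$, $\xi$ | Poisson walk-ins of rate $\lambda$, and the arbitrary walk-in component |
| $\Gamma_S,\Gamma_W,\Gamma_T$ | Expected waiting of scheduled, walk-in and all patients |
| $\Gamma_I,\Gamma_O,\Gamma_F$ | Expected idle time, overtime and preference cost |
| $U$, $V$ | Waiting estimate (2), and objective of (CP) |

## B. Proofs of the Results

### B.1. Preliminaries

We use the rearrangement inequality of Lorentz (1953) and Tchen (1980). If $G$ is continuous and supermodular, and $Z_1,\dots,Z_m$ have the same finitely supported distribution, then
$$\mathbb EG(Z_1,\dots,Z_m)\le\mathbb EG(Z_1,\dots,Z_1).$$

Let $X_1,X_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2$. Put $\Sigma_i=X_1+\dots+X_i$ and
$$M_m(\delta)=\mathbb E\max_{0\le i\le m}(\Sigma_i-i\delta).$$
Spitzer's (1956) identity states that $M_m(\delta)=\sum_{i=1}^m\mathbb E(\Sigma_i-i\delta)^+/i$. For $\delta>0$, $M_\infty(\delta)$ is the stationary mean of the recursion $y\mapsto(y+X-\delta)^+$. It is at most $\sigma^2/(2\delta)$ (Kingman 1962).

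Suppose also that $X\ge-b$ and $\mathbb EX^4<\infty$. In stationarity, $Z=(y+X-\delta)^-$ lies in $[0,b+\delta]$ and has mean $\delta$. Squaring the recursion gives $2\delta M_\infty=\sigma^2+\delta^2-\mathbb EZ^2$. This identity, and Spitzer's identity with $(x-c)^+\le x^4/c^3$, give
$$M_\infty(\delta)\ge\frac{\sigma^2}{2\delta}-\frac b2,\qquad M_\infty(\delta)-M_m(\delta)\le\sum_{i>m}\frac{\mathbb E\Sigma_i^4}{i^4\delta^3}. \tag{3}$$
For $X=\mathrm{Poi}(u)-u$ and $\delta=1-u$, we have $Z\in\{0,1\}$, so $M_\infty=\varphi(u)$.

The first lemma is a local form of Rolski's (1981) averaging argument.

**Lemma 1.** *Let $y_0=0$ and $y_t=(y_{t-1}+c_t+X_t)^+$ with deterministic $c_t$. Put $w_t=\mathbb Ey_t$ and $\iota_t=w_t-w_{t-1}-c_t\ge0$. For an interval $J$ of $L>m$ indices, with $\iota(J)=\sum_{t\in J}\iota_t$,*
$$\sum_{t\in J}w_t\ge(L-m)\,M_m\Big(\frac{\iota(J)}{L-m}\Big).$$

*Proof.* Let $t$ be one of the last $L-m$ indices of $J$. For $0\le i\le m$,
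$$y_t\ge\sum_{s=t-i+1}^t(c_s+X_s)=w_t-b_{t,i}+\sum_{s=t-i+1}^tX_s,\qquad\text{where } b_{t,i}=w_{t-i}+\sum_{s=t-i+1}^t\iota_s.$$
Maximizing over $i$ and taking expectations gives $\mathbb E\max_i(\Sigma_i-b_{t,i})\le0$. The left side is convex and nonincreasing in $(b_{t,i})_i$. The average of $b_{t,i}$ over $t$ is at most $(\sum_Jw_s+i\,\iota(J))/(L-m)$. Jensen's inequality completes the proof. Q.E.D.

**Lemma 2.** *If $Y,Y'$ are i.i.d. on $\mathbb Z_+$, then $\Pr(Y=Y')\ge 8/(9(2\mathbb EY+1))$.*

*Proof.* Add an independent uniform variable on $[0,1]$ to $Y$. The sum has a density $g$ with mean $m=\mathbb EY+1/2$ and $\int g^2=\Pr(Y=Y')$. By Cauchy–Schwarz,
$$2m\le\int_0^\infty g(x)(3m-x)^+dx\le\Big(9m^3\int g^2\Big)^{1/2}.$$
Hence $\int g^2\ge4/(9m)$. Q.E.D.

**Reduction to integer profiles.** For $a\in\mathbb R_+^T$, let $a^\omega$ have partial sums $\lfloor\omega+\sum_{s\le t}a_s\rfloor$, where $\omega$ is uniform on $[0,1)$. Then $\mathbb Ea^\omega=a$.

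With $Z_t=\sum_{s\le t}(a_s+\zeta_s-1)$, the queue is $y_t=Z_t-\min_{0\le s\le t}Z_s$. Rounding replaces $Z_t$ by $\lfloor Z_t+\omega\rfloor$, and this operation commutes with the minimum. Averaging over $\omega$ therefore preserves every $y_t$, and hence waiting, idle time and overtime. Since $U$ is convex, it suffices to prove Theorem 1(b) and Lemma 3 for integer $a$.

For integer $a$, let $s_t$ be the queue generated by $a$ alone. Call slot $t\le T$ a *hole* if $s_{t-1}+a_t=0$. Under arrivals $a+\zeta$, the difference $q_t=y_t-s_t$ satisfies
$$q_t=(q_{t-1}+\zeta_t-1)^+\ \text{ at holes},\qquad q_t=q_{t-1}+\zeta_t\ \text{ at other slots}. \tag{4}$$

**Lemma 3.** *For arrivals $a+\zeta$ with $a\in\mathbb R_+^T$, $0<\lambda\le1$ and $\lambda T\ge1$:*

*(i) $T\le\Gamma_I+2\Gamma_T/\lambda$;*

*(ii) $\sqrt{\lambda T}\le3(\Gamma_I+\Gamma_O)$;*

*(iii) if $\lambda\le1/16$, then $\sqrt\lambda\,T\le24(\Gamma_I+\Gamma_T)$.*

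*Proof.* (i) Condition on $y_{t-1}+a_t$. If it is positive, the provider is busy in slot $t$ and the mean of $y_t$ is at least $\lambda$. If it is zero, the provider is busy with probability $1-e^{-\lambda}$, and the mean of $y_t$ is $\lambda-1+e^{-\lambda}\ge\lambda(1-e^{-\lambda})/2$. Thus $\Pr(\text{busy in }t)\le2\mathbb Ey_t/\lambda$. Sum over $t\le T$.

(ii) Let $x=\lambda T$, and let $Z$ be the difference of two independent $\mathrm{Poi}(x)$ variables. Idle time minus overtime equals a constant minus $\sum_t\zeta_t$. Hence $\Gamma_I+\Gamma_O\ge\mathbb E|Z|/2$. We have $\mathbb EZ^2=2x$ and $\mathbb EZ^4=2x+12x^2\le14x^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge2\sqrt{x/7}.$$

(iii) Let $n$ be the number of holes, so that $\Gamma_I\ge n-\lambda T$. We may assume $\Gamma_I<\sqrt\lambda T$. Then $n\le2\sqrt\lambda T\le T/2$ and $n+1\le3\sqrt\lambda T$. The other slots form at most $n+1$ runs. By (4), a run of length $k$ contributes at least $\lambda k^2/2$ to $\Gamma_T$. Therefore
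$$\Gamma_T\ge\frac{\lambda(T-n)^2}{2(n+1)}\ge\frac{\sqrt\lambda\, T}{24}.\qquad\text{Q.E.D.}$$

### B.2. Proof of Theorem 1(a)

Each $g=y_t$ is nondecreasing in the arrival vector and satisfies
$$g(x+b+c)+g(x)\ge g(x+b)+g(x+c)\qquad(x,b,c\ge0). \tag{5}$$
This follows by induction on $t$, because a nondecreasing convex function of a nondecreasing function satisfying (5) again satisfies (5).

First consider rates $u_t<1$. Fix $m$ and let $G(u_1,\dots,u_m)=\mathbb Ey_m(\mathrm{Poi}(u))$. By (5) and Poisson superposition, $G$ is supermodular. Earlier arrivals can only increase a queue, so
$$\mathbb Ey_t(\mathrm{Poi}(u))\le G(u_{t+1},\dots,u_m,u_1,\dots,u_t)\qquad(t\le m).$$
Apply the rearrangement inequality to a uniformly random rotation of $(u_1,\dots,u_m)$. This gives
$$\sum_{t\le m}\mathbb Ey_t(\mathrm{Poi}(u))\le\sum_{t\le m}G(u_t,\dots,u_t)\le\sum_{t\le m}\varphi(u_t). \tag{6}$$

Now let $(h,u)$ solve (2). We may assume that $h_t=h_{t-1}+\mu_t-u_t$. To arrange this, successively replace $u_t$ by $\min\{u_t,h_{t-1}+\mu_t\}$ and define $h_t$ by the equality. No variable increases.

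For $t>T$, set $u_t=\min\{1/2,h_{t-1}\}$ and $h_t=h_{t-1}-u_t$. Then $h_t+\varphi(u_t)\le h_{t-1}^2-h_t^2$, so
$$\sum_{t\ge1}\big(h_t+\varphi(u_t)\big)\le U(\mu).$$

Let $P$ be a unit-rate Poisson process and $\Lambda_t=\sum_{s\le t}\mu_s$. Let $A$ and $A'$ have partial sums $P(\Lambda_t)$ and $P(\Lambda_t-h_t)$. They are distributed as $\mathrm{Poi}(\mu)$ and $\mathrm{Poi}(u)$. Since $y_t(A)=\max_{0\le s\le t}\sum_{r=s+1}^t(A_r-1)$,
$$y_t(A)\le y_t(A')+P(\Lambda_t)-P(\Lambda_t-h_t).$$
Take expectations, sum over $t$, and use (6) with $m\to\infty$. Q.E.D.

### B.3. Proof of Theorem 1(b)

Take $a$ integer. Let $q'$ be an independent copy of the process (4). Put
$$w_t=\mathbb Ey_t,\qquad v_t=\mathbb Eq_t,\qquad H_t=\mathbb E\max\{q_t,q'_t\}\le2v_t.$$
Cut the session after each hole. This produces cycles, each ending in its only hole, followed by a possibly empty remainder without holes.

*Step 1: slack in a cycle.* Consider a cycle $(r,r+\ell]$. Put $\rho=\lambda\ell$, $x=2v_r+\rho$ and $d=\rho/(2x)\le1/2$. We claim that
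$$H_{r+\ell}\ge H_r+\rho-1+d. \tag{7}$$

Feed the two copies by independent unit-rate Poisson processes $P,P'$ for time $\rho$. Their maximum jumps at rate one when they differ and at rate two when they are tied. The hole then lowers the maximum by one unless both are zero. Thus
$$H_{r+\ell}-H_r-\rho+1=\Pr(q_r+P(\rho)=0)^2+\int_0^\rho\Pr\big(q_r+P(\tau)=q_r'+P'(\tau)\big)\,d\tau.$$
By Lemma 2 and Jensen's inequality, the integral is at least $8\rho/(9(x+1))$. This is at least $d$ when $x\ge9/7$.

Suppose that $x<9/7$. Then $v_r<9/14$, so $\Pr(q_r=0)\ge1-v_r\ge e^{-2v_r}$. The squared probability is therefore at least $e^{-2x}$. The function $(1+x)e^{-2x}$ is convex on $\mathbb R_+$, and its tangent at $1$ gives
$$(1+x)e^{-2x}\ge e^{-2}(5-3x)\ge(9-7x)/18\qquad(0\le x\le9/7).$$
Since $\rho\le x$,
$$d-\frac{8\rho}{9(x+1)}=\frac\rho x\cdot\frac{9-7x}{18(x+1)}\le e^{-2x}.$$
This proves (7).

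*Step 2: a feasible solution on each cycle.* Set $u_t=1-d/\ell$ throughout the cycle, and
$$h_{r+i}=s_{r+i}+H_r+i\lambda+id/\ell\quad(0<i<\ell),\qquad h_{r+\ell}=H_{r+\ell}.$$
The constraints of (2) hold with equality before the hole. At the hole they hold by (7).

We have $s_{r+i}+H_r+i\lambda\le2w_{r+i}$ and $H_{r+\ell}\le2w_{r+\ell}$. The rest of the cycle's cost is
$$\frac{(\ell-1)d}2+\ell\varphi\Big(1-\frac d\ell\Big)=\frac{\ell^2}{2d}-\ell+\frac{\ell d}2\le\frac2\lambda\sum_{i=0}^{\ell-1}v_{r+i}+\frac\ell4.$$
Here we used $\ell^2/(2d)=2\ell v_r/\lambda+\ell^2$ and $v_{r+i}=v_r+i\lambda$ for $i<\ell$.

*Step 3: the remainder.* Let it be $(r,T]$, of length $n\ge0$. Set $u_t=1/2$ and $h_{r+i}=s_{r+i}+H_r+i\lambda+i/2$. Then $h_T=\chi+n/2$ with $\chi\le\mathbb E\max\{y_T,y_T'\}$, where $y_T'=s_T+q_T'$.

If $Q$ is the quantile function of $y_T$, this expectation is $\int_0^12\tau Q(\tau)\,d\tau$. Cauchy–Schwarz gives $\chi^2\le\frac43\mathbb Ey_T^2$. Hence
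$$h_T^2\le\tfrac32\chi^2+\tfrac34n^2\le2\mathbb Ey_T^2+\tfrac34n^2.$$
Beyond $2\sum_{r<t\le T}w_t+2\mathbb Ey_T^2$, the remainder and the terminal term therefore cost at most
$$\frac n4+\frac{n(n+1)}4+\frac{3n^2}4\le n(n+1)\le\frac2\lambda\sum_{i=1}^nv_{r+i}.$$

The sums of $v_t$ in Steps 2 and 3 use disjoint indices, and $v_t\le w_t$. Consequently
$$U(a+\lambda\mathbf 1)\le\Big(2+\frac2\lambda\Big)\sum_{t\le T}w_t+2\mathbb Ey_T^2+\frac T4.$$
The result follows from $W=\sum_{t\le T}w_t+\frac12\mathbb E[y_T(y_T-1)]$. Q.E.D.

### B.4. Proof of Theorem 1(c)

Let $\varepsilon\le1/20$. Use the notation of Lemma 1 with $X_t=\zeta_t-\lambda$ and $c_t=a_t+\lambda-1$. Then $\iota_t\in[0,1]$ is the expected idle time in slot $t$.

*Step 1: blocks.* Let $D(L)=\sqrt{\lambda L}/\varepsilon+\varepsilon^{-2}$. Scan the session from the left, closing a block $J$ as soon as $\iota(J)\ge D(|J|)-1$ or the session ends. Write $L_j=|J_j|$ and $D_j=D(L_j)$. Every block has $\iota(J_j)\le D_j$, and every block but the last has $\iota(J_j)\ge D_j-1$.

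We claim that each block satisfies
$$\sum_{t\in J}w_t\ge(1-11\varepsilon)\frac{\lambda L^2}{2D}-\frac{\lambda L}2. \tag{8}$$
If $L<1/\varepsilon$, the right side is negative. Otherwise put $m=\lceil\varepsilon L\rceil\le2\varepsilon L$ and $\delta=D/(L-m)$. Since $\mathbb E\Sigma_i^4=3\lambda^2i^2+\lambda i$, (3) gives
$$M_m(\delta)\ge\frac\lambda{2\delta}\Big(1-\frac{6\lambda}{\delta^2m}-\frac1{\delta^2m^2}\Big)-\frac\lambda2.$$
We have $\lambda/(\delta^2m)\le\lambda L/(\varepsilon D^2)\le\varepsilon$ and $\delta m\ge\varepsilon D\ge1/\varepsilon$. The bracket is thus at least $1-7\varepsilon$, and Lemma 1 gives (8). Summing over blocks,
$$\Xi:=\sum_j\frac{L_j^2}{2D_j}\le\frac{W/\lambda+T/2}{1-11\varepsilon}. \tag{9}$$

*Step 2: a feasible solution.* On block $j$, put $\delta_t=(1-2\varepsilon)D_j/L_j$ and $u_t=(1-\delta_t)^+$. Let
$$g_0=0,\qquad g_t=(g_{t-1}+\delta_t-\iota_t)^+,\qquad h_t=w_t+g_t.$$
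Then $h_t-h_{t-1}\ge c_t+\delta_t\ge a_t+\lambda-u_t$, so $(h,u)$ is feasible. Also,
$$\sum_{t\le T}\varphi(u_t)\le\sum_{t\le T}\frac1{2\delta_t}=\frac{\Xi}{1-2\varepsilon}.$$

*Step 3: the extra buffer.* The sum of $\delta_t-\iota_t$ over any part of block $j$ is at most $D_j$. Over a whole block other than the last, it is at most $1-2\varepsilon D_j\le-\varepsilon D_j$. So for $t\in J_j$,
$$g_t\le D_j+\max_{i<j}\Big(D_i-\varepsilon\sum_{i<k<j}D_k\Big)^+, \tag{10}$$
where an empty maximum is zero.

Say that $i$ *covers* $j$ if $i<j$, $D_i>D_j$ and $\varepsilon\sum_{i<k<j}D_k<D_i$. By (10), $g_t\le2D_j+\sum_{i\text{ covers }j}D_i$.

Fix $i$. All but the last of the blocks it covers lie between $i$ and that last block. The sum of their values $D_j$, including the last, is therefore at most $(1+1/\varepsilon)D_i$. Both $D(L)$ and $L/D(L)$ increase with $L$, so each covered block has $L_j/D_j\le L_i/D_i$. Their total length is thus at most $(1+1/\varepsilon)L_i$. It follows that
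$$\sum_{t\le T}g_t\le\Big(3+\frac1\varepsilon\Big)\sum_jL_jD_j\le\Big(3+\frac1\varepsilon\Big)\frac{4\lambda\Xi+2T}{\varepsilon^2}.$$
The last step uses $D^2\le2\lambda L/\varepsilon^2+2\varepsilon^{-4}$ and $D\ge\varepsilon^{-2}$.

Finally, $w_T^2\le2W$, and (10) gives $g_T\le2D(T)\le4\sqrt T/\varepsilon^2$. Altogether,
$$U(a+\lambda\mathbf 1)\le\frac\Xi{1-2\varepsilon}+5W+\Big(3+\frac1\varepsilon\Big)\frac{4\lambda\Xi+2T}{\varepsilon^2}+\frac{32T}{\varepsilon^4}.$$
Insert (9) and rescale $\varepsilon$. Q.E.D.

### B.5. Proof of Proposition 1

Condition on $\xi$, and regard each of its patients as a request that surely arrives in a fixed slot. Each request independently contributes either nothing or one unit vector $e_t$, the latter with some probability $r_t$. If $g$ satisfies (5), then for every $x\ge0$,
$$g(x)+\sum_tr_t\big(g(x+e_t)-g(x)\big)\le\mathbb Eg(x+\mathrm{Poi}(r)), \tag{11}$$
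because the increments of $g$ at $x$ are superadditive. The functions wait, idle and over all satisfy (5). Replacing the requests one at a time, we see that their expectations are at most those under $\mathrm{Poi}(\mu)$, where $\mu=\mu(z)$. By Theorem 1(a) and $C_W\le1$, the waiting cost is at most $U(\mu)$.

With $P$ and $\Lambda_t$ as in B.2, for $t\le T$,
$$t-P(\Lambda_t)\le t-P(\min\{\Lambda_t,T\})\le\mathrm{idle}(\mu)+\sup_{x\le T}(x-P(x)).$$
Let $Z_x=P(x)-x+\sup_{x'\le x}(x'-P(x'))$. The supremum is continuous and increases only when $Z_x=0$, so $Z_x^2-x$ is a martingale. Hence
$$\mathbb E\sup_{x\le T}(x-P(x))=\mathbb EZ_T\le\sqrt T.$$
Expected idle time thus exceeds $\mathrm{idle}(\mu)$ by at most $\sqrt T$. The same holds for overtime, because overtime minus idle time is affine in the arrivals. The expected preference cost is $F(z)$. Averaging over $\xi$ completes the proof. Q.E.D.

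### B.6. Proofs of Theorem 2 and Corollary 1

Let $\bar z_{t,i}(\theta)$ be the probability that the clairvoyant scheduler gives request $i$ option $t$, conditional on its type being $\theta$. Then $\bar z$ is feasible and $F(\bar z)=\Gamma_F^*$.

Split off $\zeta=\mathrm{Poi}(\lambda\mathbf 1)$ from the walk-ins, and let $a$ count all other arrivals under the clairvoyant schedule. The vector $a$ is independent of $\zeta$, and $\mathbb E[a\mid\xi]+\lambda\mathbf 1=\mu(\bar z)$. By Proposition 1, optimality of $z^*$ and Jensen's inequality, the cost of RB is at most
$$V(\bar z)+C_D\sqrt T\le\Gamma_F^*+C_I\Gamma_I^*+C_O\Gamma_O^*+\mathbb EU(a+\lambda\mathbf 1)+C_D\sqrt T. \tag{12}$$

We apply Theorem 1 and Lemma 3 conditionally on $a$. Theorem 1(b) gives part (a). Lemma 3(i) and (ii) give
$$\frac T4\le\frac{\Gamma_I^*}4+\frac{\Gamma_T^*}{2\lambda},\qquad C_D\sqrt T\le\frac{3\kappa}{\sqrt\lambda}(C_I\Gamma_I^*+C_O\Gamma_O^*).$$
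Part (b) follows because $\mathrm{OPT}\ge\Gamma_F^*+C_W\Gamma_T^*+C_I\Gamma_I^*+C_O\Gamma_O^*$.

For part (c), use Theorem 1(c) and bound $K_\varepsilon T$ by Lemma 3(iii). For $\lambda\le1/16$, the right side of (12) is at most
$$\Big(\frac{1+\varepsilon}{C_W\lambda}+\frac{K'}{\sqrt\lambda}\Big)\mathrm{OPT},$$
where $K'$ depends only on $\varepsilon$ and the cost rates. Let $\lambda\to0$ and then $\varepsilon\to0$.

For Corollary 1, replace $\bar z$ by $z$, and replace the clairvoyant show-ups by $\sum_i\gamma_{t,i}z_{t,i}$. Theorem 1 and Lemma 3 hold for real profiles, so the same argument applies with $\mathrm{LP}(z)$ in place of OPT. Q.E.D.

### B.7. Proof of Theorem 3

Fix $\eta\in(0,1)$ and $\delta\in(0,1-\lambda)$, and put $\nu=\lambda+\delta$. Fix an integer $L$ with $\Delta:=\eta(1-\nu)L-1>0$. The session has $n$ blocks of $L$ slots, so $T=nL$, and we let $n\to\infty$ first. Walk-ins are Poisson with rate $\lambda$. All patients show up, and none may be declined.

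The first $\lfloor\eta(1-\nu)T-T^{2/3}\rfloor$ callers are *flexible* and accept any slot. Then come the *local* callers. Each block has the same number of potential calls, each occurring independently with a common probability of at most $\eta$. A local caller accepts only the slots of her block. Choose the parameters so that the number $P_k$ of local callers for block $k$ has mean $(1-\eta)(1-\nu)L$. Its variance is then at least $(1-\eta)^2(1-\nu)L$.

*Step 1: the clairvoyant cost.* Priority service minimizes both $\Gamma_S$ and $\Gamma_T$, and the waiting cost is $(1-C_W)\Gamma_S+C_W\Gamma_T$. We may therefore bound this cost using any service plan. Reserve the slots $\lceil j/\nu\rceil$, $j\ge1$, for walk-ins, and call the other slots regular. Each block has at least $(1-\nu)L-1=\mathbb EP_k+\Delta$ regular slots.

Assign local patients, block by block, to the first free regular slots in or after their own block. A patient assigned within her block is booked at that slot. Any other patient is booked in the last slot of her block and waits.

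The number $Q_k$ carried past block $k$ satisfies $Q_k\le(Q_{k-1}+P_k-\mathbb EP_k-\Delta)^+$. The fourth central moment of $P_1+\dots+P_i$ is at most $4i^2L^2$. So (3) with $m=0$ gives $\mathbb EQ_k\le7L^2/\Delta^3$. Local patients wait at most $L\sum_kQ_k$ in total, which has mean at most $7TL^2/\Delta^3+O(1)$.

Book the flexible patients in the unused regular slots. There are enough unless $\sum_kP_k$ exceeds its mean by $T^{2/3}$. That event has probability $e^{-\Omega(T^{1/3})}$, and any feasible booking on it contributes $o(1)$ to the expected cost.

For walk-ins, spread the arrivals of slot $t$ independently and uniformly over $(t-1,t]$, and serve one waiting walk-in at each instant $j/\nu$. With $\rho=\lambda/\nu$, the mean number waiting, averaged between consecutive instants, is at most $\varphi(\rho)+\rho/2=\lambda/(2\delta)$. Rounding all instants up gives a plan that uses the reserved slots and adds at most one to each wait. Clearing this stable queue after $T$ costs $O(1)$.

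Total waiting is $O(T)$, so overtime is $O(\sqrt T)$ and idle time is $\delta T+o(T)$. Hence
$$\limsup_{n\to\infty}\frac{\mathrm{OPT}}T\le C_W\lambda\Big(\frac1{2\delta}+1\Big)+C_I\delta+\frac{7L^2}{\Delta^3}. \tag{13}$$

*Step 2: the online cost.* Condition on the numbers $b_k$ of flexible patients placed in each block. They are independent of the local calls and the walk-ins. Let $B_k$ count the walk-ins of block $k$, and set
$$Y_0=0,\qquad Y_k=(Y_{k-1}+b_k+P_k+B_k-L)^+.$$
However the local patients are placed, $y_{kL}\ge Y_k$. The queue falls by at most one per slot, so
$$\frac{\Gamma_T}T\ge\frac1n\sum_{k=1}^n\mathbb EY_k-L.$$

If $\mathbb EY_n>T^{2/3}$, then $\Gamma_T\ge T^{4/3}/2$. Otherwise apply Lemma 1 to all $n$ blocks, with $X_k$ the centered version of $P_k+B_k$. Here $\iota(J)=\delta T+O(T^{2/3})$. For every fixed $m$, we obtain in both cases
$$\Gamma_T/T\ge M_m(\delta L)-L-o(1),$$
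uniformly in $(b_k)$. We have $X_k\ge-L$ and $\operatorname{Var}X_k\ge(1-\eta)^2(1-\delta)L$. Letting $m\to\infty$ and using (3) gives
$$\liminf_{n\to\infty}\frac{\Gamma_T}T\ge\frac{(1-\eta)^2(1-\delta)}{2\delta}-2L. \tag{14}$$
The same argument without the walk-ins gives
$$\liminf_{n\to\infty}\frac{\Gamma_S}T\ge\frac{(1-\eta)^2(1-\nu)}{2\nu}-2L. \tag{15}$$

*Step 3: the parameters.* For fixed $\lambda$, keep $L$ fixed and let $\delta\to0$. The online cost is at least $C_W\Gamma_T$, so (13) and (14) give $R^*(\lambda)\ge(1-\eta)^2/\lambda$.

For $\lambda\to0$, take $\delta=\lambda^{3/4}$ and $L=\lceil\lambda^{-1/2}\rceil$. The right side of (13) is $(1+o(1))C_W\lambda^{1/4}/2$. The right side of (15) is $(1+o(1))(1-\eta)^2\lambda^{-3/4}/2$. The online cost is at least $\Gamma_S$, so $\liminf C_W\lambda R^*(\lambda)\ge(1-\eta)^2$.

Let $\eta\to0$ in both bounds. Theorem 2(c) supplies the matching upper limit. Q.E.D.

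### B.8. Proof of Proposition 2

In both parts, allowed slots have zero preference cost and no patient may be declined.

(a) Take two slots and two patients who always show up. The first accepts either slot. The second accepts only one slot, chosen uniformly at random. Then $\mathrm{OPT}=0$, while any online policy double-books with probability $1/2$.

(b) Take a SAT formula with $v$ variables and $m$ clauses. Give each literal a segment of the session. The segment has one entry slot, then $L\ge m+1$ slots each filled by a patient who always shows up and accepts no other slot, then $m$ empty slots.

Each variable has a patient who always shows up and accepts the entry slots of its two literals. Each clause has a patient who shows up with probability $p$ and accepts the entry slots of its literals. If $k$ patients show up at an entry slot, the waiting in that segment lies between $(k-1)^+L$ and $2(k-1)^+L$. Every segment ends empty, and total idle time is at most $2v(m+1)$.

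If the formula is satisfiable, place variable patients at false literals and clause patients at true literals. The cost is at most $2v(m+1)C_I+m^2p^2L$. Otherwise, every schedule places some clause patient with a variable patient, and so costs at least $pL$.

Given an integer $K\ge1$, take $p=1/(2Km^2)$ and a polynomially bounded $L>\max\{m,\,4Kv(m+1)C_I/p\}$. The two cases then differ by a factor greater than $K$. Q.E.D.

### B.9. Proof of Theorem 4

Slot $t$ is the time interval $[t-1,t]$. Let $B_t$ be the work arriving at its start. Then $y_t(B)$ is the workload at its end, $\Gamma_I=\mathbb E\,\mathrm{idle}(B)$ and $\Gamma_O=\mathbb E\,\mathrm{over}(B)$. Assigning the $j$th service time to the $j$th service started shows that $\Gamma_T$ is the same as under first-come, first-served. We use that order below. Constants depend only on the distribution of $S$ and the cost rates.

*Step 1: the cost of RB.* Condition on $\xi$ and write $\mu=\mu(z^*)$. If patient $j$ waits $W_j$, the time integral of the workload is at least $\sum_jS_jW_j$. The mean of this sum is the expected total wait. During slot $t$ the workload is at most $y_{t-1}(B)+B_t$. Thus
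$$\Gamma_T\le\mathbb E\,\mathrm{wait}(B)+\sum_t\mu_t.$$

Inequality (5) holds for real vectors. Hence (11) and the argument of B.2 remain valid when each arrival carries an independent amount of work $S$. By Kingman's bound, the stationary mean in (6) is now at most
$$\frac{u\,\mathbb ES^2}{2(1-u)}=\mathbb ES^2\Big(\varphi(u)+\frac u2\Big).$$
The extended solution in B.2 has $\sum_tu_t=\sum_t\mu_t$. Therefore
$$\mathbb E\,\mathrm{wait}(B)\le\mathbb ES^2\Big(U(\mu)+\frac12\sum_t\mu_t\Big).$$
We also have $\sum_t\mu_t\le T+\mathrm{over}(\mu)$, $\Gamma_O\le\mathbb E\,\mathrm{wait}(B)$ and $\Gamma_I\le T$. Averaging over $\xi$, RB costs at most a constant times $V(z^*)+T$.

Let $a$ count all arrivals under the clairvoyant schedule. As in B.6, Jensen's inequality gives
$$V(z^*)\le\Gamma_F^*+C_I\Gamma_I^*+C_O\Gamma_O^*+\mathbb EU(a).$$
It remains to bound $U(a)+T$ by a constant times $\Gamma_T+\Gamma_I+\Gamma_O$ for each fixed integer arrival vector $a$.

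*Step 2: two copies.* Let the $n$ patients of $a$ arrive at times $\tau_1\le\dots\le\tau_n$. Run two copies with independent service times, and put $\sigma_j=\tau_j+\mathbb E\max\{W_j,W_j'\}$.

The difference $S_j-S_j'$ is symmetric and independent of $W_j-W'_j$. So the expected maximum of the two completion times of patient $j$ equals
$$\sigma_j+1+\tfrac12\,\mathbb E\big(|S_j-S_j'|-|W_j-W_j'|\big)^+.$$
Choose $b>0$ with $\Pr(|S-S'|\ge2b)>0$. The last term is at least
$$\frac b2\Pr(|S-S'|\ge2b)\,\Pr\big(\lfloor W_j/b\rfloor=\lfloor W_j'/b\rfloor\big).$$
By Lemma 2, this is at least $d_j:=c/(1+\mathbb EW_j)$ for a constant $c\in(0,1]$.

In each copy, patient $j+1$ starts no earlier than patient $j$ finishes. The intervals $[\sigma_j,\sigma_j+1+d_j)$ are therefore disjoint. They lie in $[0,T+2\Gamma_O]$. Since $\Gamma_I=T-n+\Gamma_O$, we get $\sum_jd_j\le\Gamma_I+\Gamma_O$. Summing the inequality $1\le\mathbb EW_j+d_j/c$ now gives
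$$n\le\Gamma_T+(\Gamma_I+\Gamma_O)/c,\qquad T\le n+\Gamma_I. \tag{16}$$

*Step 3: a feasible solution.* Release patient $j$ at the constant rate $1/(1+d_j)$ on her interval. Let $u_t$ be the amount released in slot $t$, and let $h_t=\sum_{s\le t}(a_s-u_s)\ge0$. By convexity of $\varphi$,
$$\sum_t\varphi(u_t)\le\sum_j(1+d_j)\,\varphi\Big(\frac1{1+d_j}\Big)=\sum_j\frac1{2d_j}=\frac{n+\Gamma_T}{2c}.$$
Patient $j$ contributes at most $\sigma_j-\tau_j+2\le2\mathbb EW_j+2$ to $\sum_{t\ge1}h_t$. Since $u_t\le1$, we also have $h_T^2\le2\sum_{t\ge T}h_t$. Hence
$$U(a)\le\Big(6+\frac1{2c}\Big)(n+\Gamma_T).$$
Together with (16), this is the required bound. Q.E.D.
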